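# Pointwise Errors and Optimal Values: The Exact Scope of the Convexity Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a constrained allocation problem is the minimum of a convex function of shadow prices, and estimation theory usually describes that function one price at a time. We determine how much such pointwise information says about the minimum. For a random convex function in dimension $d$, we prove two maximal inequalities that involve no smoothness, Lipschitz constant, diameter, entropy or independence. Pointwise errors of size $\epsilon$ with small failure probability $\delta$ move the minimum by at most order $\epsilon(1+d/\log(1/\delta))$. Pointwise root mean square error $\sigma$ moves it by at most order $d\sigma$. Both orders are attained. Optimal values therefore inherit pointwise rates and expansions, although the uniform error does not. In infinite dimension the convexity lemma fails on some compact set of every Banach space. In a space with a basis, it holds on a compact set exactly when that set has positive halfspace depth.

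**Keywords:** Convexity lemma, Optimal allocation, Maximal inequality, Lagrangian duality, Halfspace depth

**JEL Codes:** C13, C14, C44, C61

## 1 Introduction

A planner who rations several resources can evaluate a program by putting a price on each of them. Let treatment $j$ have conditional mean outcome $g_j(X)$ and conditional mean resource use $z_j(X)\in\mathbb R^d$, and let $c$ be the budget. Duality expresses the optimal welfare as

$$v=\inf_{\lambda\in\mathbb R^d_+}\{D(\lambda)+\langle\lambda,c\rangle\},\qquad D(\lambda)=\mathbb E\max_j\{g_j(X)-\langle\lambda,z_j(X)\rangle\}.\tag{1}$$

At a fixed price, $D(\lambda)$ is an unconstrained welfare, and its estimation has been studied extensively. The minimizing price, however, is chosen with the same data that produce the errors.

Feng (2025) proposes to handle this with the convexity lemma, by which pointwise convergence in probability of convex functions is uniform on compact sets. That paper also states a version for separable Banach spaces. Two questions follow. Does the minimum inherit the pointwise rate and limit law? What happens when the number of prices is large or infinite?

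Uniform convergence cannot answer the first question. A convex estimate with pointwise root mean square error $\sigma$ can have uniform error $\sigma^{4/(d+4)}$. We show that the minimum behaves much better. If $F$ is convex and $G$ is a random convex function on any convex subset of $\mathbb R^d$, then for $t>\epsilon>0$,

$$\mathbb P\{\inf G<\inf F-t\}\leqslant 2(d+1)\Big(\frac{t+\epsilon}{t-\epsilon}\Big)^d\sup_x\mathbb P\{|G(x)-F(x)|>\epsilon\},\tag{2}$$

and

$$\mathbb E|\inf G-\inf F|\leqslant 2401\,(d+1)\sup_x\big(\mathbb E|G(x)-F(x)|^2\big)^{1/2}.\tag{3}$$

In both inequalities the supremum stands outside the probability or expectation. For $t$ of order $d\epsilon$, inequality (2) costs no more than a union bound over $O(d)$ points. We show that the resulting orders of error are optimal, and we obtain the corresponding sharp order for minimizers.

For infinitely many prices, even consistency can fail. We disprove the Banach space statement in Feng (2025, Corollary 6.1.4) and replace it with a necessary and sufficient condition. For example, the convexity lemma holds on the unit ball of $H^s(\mathbb T^m)$ inside $L^2(\mathbb T^m)$ if and only if $s>m/2$.

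## 2 Literature

The stochastic convexity lemma appears in Andersen and Gill (1982) and Pollard (1991). Hjort and Pollard (1993) develop its consequences for minimizers, and Brunel (2025) treats constraints and convergence in $L^p$. These arguments pass through uniform convergence in a fixed dimension.

Quantitative results on optimal values usually control increments as well as values. They use a functional limit theorem (Shapiro, 1991), a Lipschitz condition and a net (Shapiro and Nemirovski, 2005), or accurate subgradients (Guigues et al., 2017). For binary constrained allocation, Feng et al. (2025) use Hadamard differentiability and a Donsker condition. Subgradients are a real obstacle in this setting. Chen et al. (2025) obtain root-$n$ normality for plug-in welfare, while the treated share, which up to sign is its derivative in the price, converges more slowly.

The closest mathematical work concerns bandit convex optimization. For a nonnegative Lipschitz convex $f$, Bubeck and Eldan (2015, Theorem 1) construct a measure that detects every Lipschitz convex $g$ with $\inf g<-t$. Up to logarithmic factors, they find a discrepancy $d^{-7.5}\max\{t,f\}$ on a set of mass $d^{-3}$. Proposition 4.2.1 below finds a discrepancy $(f+t)/(2d+1)$ on a set of mass $1/(2e(d+1))$. It also gives the exact exponential tradeoff between discrepancy and mass. We borrow the comparison along rays from that paper and from Lattimore (2020), whose minimal surface area position plays the role of our Auerbach basis.

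Bakhtiari et al. (2026) recently attained bandit regret $d^{3/2}\sqrt n$ up to logarithms. In Lattimore's reduction, this rate corresponds to a root mean square discrepancy of order $t/d$ up to logarithms, so we do not claim the power of $d$ in (3) as a discovery. Our contribution there is the exact order, without logarithmic factors or scale restrictions. A mean square bound does not imply (2), and we make no claim about bandit regret.

For linear functions, the question in section 5 belongs to the theory of radonifying and summing operators (Schwartz, 1973; Diestel et al., 1995). From that theory come Pietsch's domination argument, Maurey's use of stable variables, and the role of Hilbert–Schmidt operators in the theorems of Sazonov and Minlos. Halfspace depth is due to Tukey (1975), and its degeneracy in infinite dimension is discussed by Dutta et al. (2011). Here it reduces the convex problem to the linear one.

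## 3 Synopsis

Section 4 proves the two inequalities and their sharpness. Section 5 treats Banach spaces and can be read independently. Section 6 returns to (1). The technical addendum states four classical results used in the proofs.

Two points remain open. The moment bounds have the optimal order for $p=2$ and for $p\gtrsim\log d$, but in between they may lose a logarithmic factor. Necessity of the depth condition is proved only for spaces with a Schauder basis. The numerical constant in (3) has not been optimized.

## 4 On Maximal Inequalities

### 4.1 Main Results and Basic Settings

Let $C\subset\mathbb R^d$ be nonempty and convex. Let $F:C\to\mathbb R$ be convex with $F_*:=\inf_CF>-\infty$. Let $G$ be a random convex function: its paths are real-valued and convex on $C$, and each $G(x)$ is a random variable. Put $G_*:=\inf_CG$. A real convex function has the same infimum over $C$ as over the relative interior of $C$, where it is continuous, so $G_*$ is measurable.

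Errors at points where $F$ is large matter less. For $t>0$ we therefore use the relative error

$$R_t(x):=\frac{|G(x)-F(x)|}{F(x)-F_*+t}.$$

**Theorem 4.1.1** (Tail inequality). *For all $t>0$ and $0<\eta<1$,*

$$\mathbb P\{G_*<F_*-t\}\leqslant2(d+1)\Big(\frac{1+\eta}{1-\eta}\Big)^d\sup_{x\in C}\mathbb P\{R_t(x)>\eta\}.$$

**Theorem 4.1.2** (Mean square inequality). *For all $t>0$,*

$$\mathbb P\{G_*<F_*-t\}\leqslant1200^2(d+1)^2\sup_{x\in C}\mathbb E\min\{1,R_t(x)^2\}.$$

Taking $\eta=\epsilon/t$ in the first theorem gives (2).

Deviations in the other direction are elementary. If $F(x)=F_*+\beta$, then $G_*>F_*+t$ implies $R_t(x)>(t-\beta)/(t+\beta)$. Letting $\beta\downarrow0$ gives

$$\mathbb P\{G_*>F_*+t\}\leqslant\min\Big\{\sup_x\mathbb P\{R_t(x)>\eta\},\ \sup_x\mathbb E\min\{1,R_t(x)^2\}\Big\}.\tag{4}$$

Write $\delta(\epsilon):=\sup_x\mathbb P\{|G(x)-F(x)|>\epsilon\}$ and $\sigma_p:=\sup_x(\mathbb E|G(x)-F(x)|^p)^{1/p}$.

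**Corollary 4.1.3.**

1. *For all $m,\epsilon>0$, $\ \mathbb P\{|G_*-F_*|>(2m+1)\epsilon\}\leqslant(2d+3)e^{d/m}\delta(\epsilon)$.*
2. *$\mathbb E|G_*-F_*|\leqslant2401(d+1)\sigma_2$.*
3. *If $p\geqslant\max\{2,\log(2d+3)\}$, then $\mathbb E|G_*-F_*|\leqslant15(1+2d/p)\sigma_p$.*
4. *Suppose $F(x)\geqslant F(x^*)+\|x-x^*\|^2$ on $C$ for some $x^*\in C$, and let $m\in\{1,\ldots,d\}$. With probability at least $1-11m(d+1)e^{3d/m}\delta(\epsilon)$, every $x$ with $G(x)\leqslant G(x^*)$ satisfies $\|x-x^*\|\leqslant6m\sqrt\epsilon$.*

PROOF OF COROLLARY 4.1.3.

**step 1** For *1.*, use Theorem 4.1.1 and (4) with $t=(2m+1)\epsilon$ and $\eta=1/(2m+1)$. Then $(1+\eta)/(1-\eta)=1+1/m$.

**step 2** For *2.*, Theorem 4.1.2 bounds the lower tail by $\min\{1,A^2/t^2\}$ with $A=1200(d+1)\sigma_2$. This integrates to $2A$. Evaluating $G$ along a minimizing sequence of $F$ gives $\mathbb E(G_*-F_*)_+\leqslant\sigma_2$.

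For *3.*, statement *1.* with $m=d/p$ and Markov's inequality give

$$\mathbb P\{|G_*-F_*|>t\}\leqslant\big(e^2(1+2d/p)\sigma_p/t\big)^p.$$

Integrate the minimum of this bound and $1$, and use $e^2p/(p-1)<15$.

**step 3** For *4.*, take $x^*=0$, $F(0)=0$ and $t=(2m+1)\epsilon$. For a unit vector $a$, the function $F-2\sqrt t\langle a,\cdot\rangle$ is at least $-t$. By (2), $G-2\sqrt t\langle a,\cdot\rangle\geqslant-2t$ everywhere, except on an event of probability at most $2(d+1)e^{d/m}\delta(\epsilon)$. Off that event, $G(x)\leqslant G(0)\leqslant\epsilon$ implies $\langle a,x\rangle\leqslant\frac32\sqrt t$.

Split the coordinates into $m$ blocks of size at most $\lceil d/m\rceil$. Let $a$ run through a $\frac12$-net of the unit sphere of each block, which requires at most $m5^{1+d/m}$ vectors in total. Each block of $x$ then has norm at most $3\sqrt t$, so $\|x\|\leqslant3\sqrt{mt}\leqslant6m\sqrt\epsilon$. A union bound over these vectors and the event $\{G(0)>\epsilon\}$ finishes the proof. ∎

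### 4.2 A Polar Coordinate Approach

Both theorems reduce to deterministic statements. In this subsection and the next, $U\subset\mathbb R^d$ is a nonempty bounded open convex set, and $f$ is convex and Lipschitz on $U$ with $\inf f>0$. Let $\mathcal G$ be the class of real convex functions $g$ on $U$ such that $g(z)\leqslant0$ for some $z\in U$.

**Proposition 4.2.1.** *There is a probability measure $\mu_1$ on $U$ such that, for all $g\in\mathcal G$ and $0<\eta<1$,*

$$\mu_1\{|g/f-1|>\eta\}\geqslant\frac1{2(d+1)}\Big(\frac{1-\eta}{1+\eta}\Big)^d.$$

PROOF OF PROPOSITION 4.2.1.

**step 1** We construct the measure. For $z\in U$ define, almost everywhere on $U$,

$$w_z(x):=\frac{f(x)+\langle\nabla f(x),z-x\rangle}{f(x)^{d+1}}.$$

The map $z\mapsto w_z$ is affine, so these functions span a subspace of $L^1(U)$ of dimension $k\leqslant d+1$. Since $w_z>0$ near $z$, we have $k\geqslant1$. Let $e_1,\ldots,e_k$ be an Auerbach basis of this subspace (Theorem T.1.1), and let $\mu_1$ have density $k^{-1}\sum_i|e_i|$. Then $|w_z|\leqslant\|w_z\|_1\sum_i|e_i|$. Hence, for every Borel set $B$,

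$$\int_Bw_z^+\leqslant(d+1)\|w_z\|_1\,\mu_1(B).\tag{5}$$

**step 2** We integrate along rays. Fix $g\in\mathcal G$ and $z$ with $g(z)\leqslant0$. For a unit vector $\theta$ and $r\geqslant0$ with $z+r\theta\in U$, put $f_\theta(r)=f(z+r\theta)$ and $u(r)=(r/f_\theta(r))^d$. The function $u$ is Lipschitz. For almost every $(\theta,r)$,

$$u'(r)=d\,r^{d-1}\,\frac{f_\theta(r)-rf_\theta'(r)}{f_\theta(r)^{d+1}}=d\,r^{d-1}w_z(z+r\theta).$$

By convexity, $f_\theta-rf_\theta'$ is nonincreasing. Thus $u$ increases from $0$ to its supremum $u^*$ on an initial interval $(0,r^*)$, and it is nonincreasing and nonnegative afterwards. Therefore $\int(u')^+dr=u^*$ and $\int(u')^-dr\leqslant u^*$. Integration over $\theta$ gives

$$\|w_z\|_1\leqslant2\|w_z^+\|_1.\tag{6}$$

**step 3** We bound the part of each ray on which $g$ can be close to $f$. Let $B=\{|g/f-1|>\eta\}$ and $\gamma=((1-\eta)/(1+\eta))^d$. Let $A$ be the set of $r\in(0,r^*)$ with $z+r\theta\notin B$. For $r_1<r_2$ in $A$, convexity of $g$ and $g(z)\leqslant0$ give

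$$(1-\eta)\frac{f_\theta(r_1)}{r_1}\leqslant\frac{g(z+r_1\theta)}{r_1}\leqslant\frac{g(z+r_2\theta)}{r_2}\leqslant(1+\eta)\frac{f_\theta(r_2)}{r_2}.$$

This says that $u(r_1)\geqslant\gamma u(r_2)$. Hence $u(A)\subset[\gamma s,s]$ for some $s\leqslant u^*$, and $\int_Au'\,dr\leqslant(1-\gamma)u^*$. The rest of $(0,r^*)$ contributes at least $\gamma u^*$ to $\int(u')^+dr$.

Integrating over $\theta$, we obtain $\int_Bw_z^+\geqslant\gamma\|w_z^+\|_1>0$. The claim follows from (5) and (6). ∎

### 4.3 A Variational Approach

Proposition 4.2.1 alone would give $d^{3/2}$ in (3). To reach the exact order we use a smoother density, the squared ground state of a Schrödinger operator. The next lemma quantifies the classical fact that a potential which is monotone in one direction has no ground state.

**Lemma 4.3.1.** *Let $e\in\mathbb R^N$ be a unit vector. Let $W$ be bounded and measurable, with $W(y+se)\leqslant W(y)$ for all $y$ and all $s\geqslant0$. Then every nonnegative $\psi\in H^2(\mathbb R^N)$ satisfies*

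$$\|\partial_e\psi\|_2^2\leqslant4\,\|\psi\|_2\,\|\Delta\psi-W\psi\|_2.$$

PROOF OF LEMMA 4.3.1.

**step 1** Both sides are continuous on $H^2$, and we may assume $\psi\neq0$. Convolve $\psi$ with rescalings of the normalized kernel $\exp(-\sqrt{1+\|y\|^2})$, each derivative of which is bounded by a multiple of the kernel. We may thus assume that $\psi$ is smooth and positive, that $\|\psi\|_2=1$, and that every derivative of $\log\psi$ is bounded. This justifies the integrations by parts below.

Put $\rho=\psi^2$, $q=\partial_e\log\psi$ and $V_0=\Delta\psi/\psi$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. We must show that

$$I:=\|q\|_\rho^2\leqslant4\|V_0-W\|_\rho,$$

and we may assume $I>0$. Differentiating $V_0=\Delta\log\psi+\|\nabla\log\psi\|^2$ gives

$$\rho\,\partial_eV_0=\operatorname{div}(\rho\nabla q).\tag{7}$$

**step 2** Define

$$b(s)=\sqrt I\Big(\frac\pi2-\arctan\frac s{\sqrt I}\Big),\qquad J^2=\int|b'(q)|(\partial_eq)^2\rho.$$

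Then $0<b<\pi\sqrt I$ and $b'(s)=-(1+s^2/I)^{-1}$. We have $\int\rho\,\partial_eq=-2I$ and $\int\rho/|b'(q)|=2$. The Cauchy–Schwarz inequality yields

$$J\geqslant\sqrt2\,I.\tag{8}$$

**step 3** Let $h=b(q)\rho\geqslant0$. By (7),

$$-\int V_0\,\partial_eh=\int b(q)\operatorname{div}(\rho\nabla q)=\int|b'(q)|\,\|\nabla q\|^2\rho\geqslant J^2.$$

By the monotonicity of $W$,

$$\int W\partial_eh=\lim_{s\downarrow0}\frac1s\int\big(W(y-se)-W(y)\big)h(y)\,dy\geqslant0.$$

Add these two inequalities. Using $\partial_eh=(b'(q)\partial_eq+2b(q)q)\rho$ and (8), we get

$$J^2\leqslant\|V_0-W\|_\rho\,(J+2\pi I)\leqslant(1+\sqrt2\pi)\,J\,\|V_0-W\|_\rho.$$

Thus $I\leqslant J/\sqrt2\leqslant(\pi+1/\sqrt2)\|V_0-W\|_\rho\leqslant4\|V_0-W\|_\rho$. ∎

**Proposition 4.3.2.** *There is a probability measure $\mu_2$ on $U$ such that, for all $g\in\mathcal G$,*

$$\int\min\{1,(g/f-1)^2\}\,d\mu_2\geqslant\frac1{1200^2(d+1)^2}.$$

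The proof chooses coordinates by an extremal problem whose first order condition is isotropy, a standard device in convex geometry (Giannopoulos and Milman, 2000).

PROOF OF PROPOSITION 4.3.2.

**step 1** We homogenize. Let $N=d+1$ and $\Gamma=\{(sx,s):x\in U,\ s>0\}$. On this open convex cone, $\tilde f(sx,s):=sf(x)$ is convex and positively homogeneous. The set $K=\{y\in\Gamma:\tilde f(y)<1\}$ is bounded, open and convex.

Let $V=\tilde f$ on $K$ and $V=1$ elsewhere. Then $V\leqslant\alpha$ on $\alpha K$ for $0<\alpha\leqslant1$. For a positive definite matrix $S$, define

$$E(S):=\inf\Big\{\int\big(\nabla\psi^TS\nabla\psi+V\psi^2\big):\psi\in H^1(\mathbb R^N),\ \|\psi\|_2=1\Big\}.$$

**step 2** We claim that if $E(S)<1/5$, then $S^{-1/2}K$ contains a unit ball and $E(S/16000)\leqslant1/10$.

After a linear change of variables, assume $S=I_N$. Take $\psi$ with energy below $1/5$. Let $K_1=K+B(0,1)$ and $\psi_1=(1-\operatorname{dist}(\cdot,K))_+\psi\in H_0^1(K_1)$. Since $V=1$ off $K$,

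$$\|\psi_1\|_2^2\geqslant\frac45,\qquad\|\nabla\psi_1\|_2^2\leqslant2\|\nabla\psi\|_2^2+2\int_{K^c}\psi^2\leqslant\frac25.$$

So the first Dirichlet eigenvalue satisfies $\Lambda(K_1)\leqslant1/2$. By Theorem T.1.2, the inradius of $K_1$ is at least $\pi/\sqrt2>2$, so $K_1$ contains a ball $B(y_0,2)$. Comparing support functions shows that $K\supset B(y_0,1)$.

It follows that $K_1\subset2K-y_0$. Hence $\Lambda(2K)\leqslant1/2$ and $\Lambda(K/20)\leqslant800$. Test functions supported in $K/20$ give $E(I_N/16000)\leqslant800/16000+1/20=1/10$.

**step 3** We choose coordinates. Consider

$$\Phi(S):=(\det S)^{1/(10N)}\big(\tfrac15-E(S)\big).$$

The function $E$ is finite and concave, hence continuous. Test functions supported in $K/10$ show that $\Phi(S)>0$ for small $S$. By **step 2** and the boundedness of $K$, the set $\{\Phi>0\}$ is bounded. On $\{\Phi\geqslant a\}$ with $a>0$, the determinant is bounded away from zero. So $\Phi$ has a maximizer.

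Change variables linearly so that the maximizer is $I_N$, and write $E=E(I_N)$. Comparison with $I_N/16000$ gives

$$\tfrac15-E\geqslant16000^{-1/10}/10>1/30.$$

By Theorem T.1.3, there is a nonnegative minimizer $\psi\in H^2$ with $\|\psi\|_2=1$ and $\Delta\psi=(V-E)\psi$. For a unit vector $e$ and $|s|<1$,

$$(1+s)^{1/(10N)}\big(\tfrac15-E-s\|\partial_e\psi\|_2^2\big)\leqslant\Phi(I_N+see^T)\leqslant\tfrac15-E.$$

Equality holds at $s=0$, so the derivative of the left side vanishes there. For every unit vector $e$, we obtain

$$\|\partial_e\psi\|_2^2=\frac{1/5-E}{10N}\geqslant\frac1{300N}.\tag{9}$$

**step 4** Let $g\in\mathcal G$ with $g(z)\leqslant0$, and define $\tilde g(sx,s)=sg(x)$. Put $W=\min\{1,\max\{0,\tilde g\}\}$ on $\Gamma$ and $W=1$ elsewhere. Adding a positive multiple of $(z,1)$ preserves $\Gamma$ and, by subadditivity, does not increase $\tilde g$. So $W$ is nonincreasing in one direction, and this remains true in the coordinates of **step 3**. Lemma 4.3.1, applied to $W-E$, and (9) give

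$$\int(V-W)^2\psi^2\geqslant(1200N)^{-2}.$$

Off $\Gamma$ we have $V=W$. At $(sx,s)\in\Gamma$ we have

$$|V-W|\leqslant\min\{1,|g(x)/f(x)-1|\},$$

because $|\min\{a,1\}-\min\{b_+,1\}|\leqslant|b/a-1|$ for $a>0$ and $b\in\mathbb R$.

Finally, condition the probability measure $\psi^2dy$ on $\Gamma$, which has mass at least $4/5$. Return to the original coordinates, and let $\mu_2$ be the image of this conditional measure under $(sx,s)\mapsto x$. This measure does not depend on $g$ and satisfies the claim. ∎

PROOF OF THEOREMS 4.1.1 AND 4.1.2. The claims are trivial if $C$ is a point. Otherwise pass to the relative interior of $C$ in its affine hull. This does not increase the constants, so we may assume that $C$ is open.

Exhaust $C$ by increasing bounded open convex sets $U_k$ with closures in $C$. On $U_k$, the function $f=F-F_*+t$ is Lipschitz and at least $t$. On the event $A_k=\{\inf_{U_k}G<F_*-t\}$, the function $g=G-F_*+t$ belongs to $\mathcal G$, and $|g/f-1|=R_t$.

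The measure $\mu_1$ is nonrandom, and $G$ is jointly measurable because its paths are continuous. Proposition 4.2.1 and Fubini's theorem give

$$\frac{\mathbb P(A_k)}{2(d+1)}\Big(\frac{1-\eta}{1+\eta}\Big)^d\leqslant\int\mathbb P\{R_t(x)>\eta\}\,d\mu_1(x)\leqslant\sup_{x\in C}\mathbb P\{R_t(x)>\eta\}.$$

Since $A_k\uparrow\{G_*<F_*-t\}$, Theorem 4.1.1 follows. The same argument with $\mu_2$ proves Theorem 4.1.2. ∎

### 4.4 On Sharpness

**Proposition 4.4.1.**

1. *The multiplier in Theorem 4.1.1 cannot be replaced by a number smaller than $\max\{2d,((1+\eta)/(1-\eta))^d\}$.*
2. *For every integer $1\leqslant p\leqslant d+1$, there are $F$ and $G$ with $G_*=F_*-1$ and $\sigma_p\leqslant p/(d+1)$.*
3. *Let $d\geqslant2$, $T>\epsilon>0$ and $F(x)=\|x\|^2$. There is a $G$ with $\delta(\epsilon)\leqslant e^{-(d-1)\epsilon/(2T)}$ and $G_*=-T$ whose unique minimizer has norm $\sqrt{T(T-\epsilon)/\epsilon}$.*
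4. *For $F(x)=\|x\|^2$ on the unit ball, there are $G$ with arbitrarily small $\sigma_2>0$ and $\sup|G-F|\geqslant\sigma_2^{4/(d+4)}$.*

PROOF OF PROPOSITION 4.4.1. Let $\vartheta$ be the angle between a fixed line and a uniformly random line in $\mathbb R^{k+1}$. Then $\sin^2\vartheta$ has density proportional to $s^{k/2-1}(1-s)^{-1/2}$. The substitution $s\mapsto r^2s$ gives

$$\mathbb P\{\sin\vartheta\leqslant r\}\leqslant r^k,\qquad0<r<1.\tag{10}$$

**part 1** Let $\ell_1,\ldots,\ell_{2d}$ be the functions $\pm x_i$, and let $I$ be a uniformly random index. On $\mathbb R^d$, put

$$F=\max\{0,\max_k\ell_k-2\},\qquad G=\max\{-\tfrac\eta4\ell_I,\ \max_{k\neq I}\ell_k-2\}.$$

Then $F_*=0$ and $G_*\leqslant-2$. For fixed $x$, the probability that $\ell_I(x)$ is the unique largest of the $\ell_k(x)$ is at most $1/(2d)$. Off that event, $G(x)=F(x)$ if $\|x\|_\infty\geqslant4$, and $|G(x)-F(x)|\leqslant\eta$ otherwise. Taking $t=1$ gives the lower bound $2d$.

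Next let $0<t<1$, and let $L$ be a uniformly random line through the origin of $\mathbb R^{d+1}$. Put

$$F(x)=\|(x,1)\|,\qquad G(x)=(1+\eta t)\operatorname{dist}((x,1),L).$$

Almost surely $G_*=0<F_*-t$. Since $F-F_*+t\geqslant tF$, the event $R_t(x)>\eta$ forces $\sin\vartheta<(1-\eta t)/(1+\eta t)$. Apply (10) and let $t\uparrow1$.

**part 2** On the simplex $\{x\in\mathbb R_+^{d+1}:\sum_ix_i=1\}$, take $F=0$ and $G(x)=-p\min_{i\in S}x_i$, where $S$ is a uniformly random set of $p$ coordinates. Then $G_*=-1$. Maclaurin's inequality gives

$$\mathbb E|G(x)|^p\leqslant p^p\,\mathbb E\prod_{i\in S}x_i\leqslant\Big(\frac p{d+1}\Big)^p.$$

**part 3** Define $H_{z,R}(x)=\|x\|^2-(R-\|x-z\|)_+^2$. It equals $\varphi(\|x-z\|)+2\langle x,z\rangle-\|z\|^2$ with $\varphi'(s)=2\max\{s,R\}$. So it is convex, and if $\|z\|<R$ its unique minimizer is $z$.

Take $G=H_{z,R}$ with $R=T/\sqrt\epsilon$ and $z$ uniform on the sphere of radius $\sqrt{R^2-T}$. Then $G_*=-T$. The error at $x$ exceeds $\epsilon$ only if

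$$\|x-z\|<R-\sqrt\epsilon=\|z\|\sqrt{1-\epsilon/T}.$$

This is impossible for $x=0$. For $x\neq0$, its probability is at most $(1-\epsilon/T)^{(d-1)/2}$ by (10).

**part 4** Take $G=H_{z,R}$ with $R$ small and $z$ uniform in the unit ball. Then $\sup|G-F|=R^2$ and $\sigma_2\leqslant R^{2+d/2}$. ∎

In particular, suppose that $\delta(\epsilon)\leqslant\delta\leqslant(10d)^{-4}$. The worst-case median errors of the value and, under quadratic growth, of the minimizer have the exact orders

$$\Big(1+\frac d{\log(1/\delta)}\Big)\epsilon\qquad\text{and}\qquad\Big(1+\frac d{\log(1/\delta)}\Big)\sqrt\epsilon.$$

The upper bounds follow from Corollary 4.1.3 with $m=\lceil6d/\log(1/\delta)\rceil$. For the lower bounds, use Proposition 4.4.1 *3.* with $T=(d-1)\epsilon/(2\log(1/\delta))$ when this is at least $2\epsilon$. Otherwise use a fixed $H_{z,R}$ with $R^2=2\|z\|^2=\epsilon$.

**Example 4.1** (Sample average approximation). Let $G$ be the average of $n$ independent copies of a random convex loss with mean $F$ and pointwise variance at most $\sigma^2$. Then

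$$\mathbb E|G_*-F_*|\leqslant2401(d+1)\sigma/\sqrt n.$$

If the loss is pointwise sub-Gaussian with parameter $\sigma$, Corollary 4.1.3 *3.* with $p=2d+3$ improves this to a universal multiple of $\sigma\sqrt{d/n}$.

Under the variance bound alone, the order $d/\sqrt n$ cannot be improved. Let $d\geqslant3$ and take the loss $nBH$. Here $H$ is the random function of **part 2** with $p=2$, and $B$ is an independent Bernoulli variable with mean $1/n$. We may take $\sigma=2\sqrt n/(d+1)$, and $F_*\geqslant-2/(d+1)$. With probability at least $1-1/e$ some $B$ equals one, and then

$$F_*-G_*\geqslant\frac12=\frac{(d+1)\sigma}{4\sqrt n}.$$

## 5 On Convex Convergence in Banach Spaces

### 5.1 Failure of the Convexity Lemma

Let $\mathcal X$ be a separable real Banach space.

**Definition 5.1.1.** A nonempty compact set $K\subset\mathcal X$ has the *convergence property* if the following holds. Whenever $G_n$ are random continuous convex functions on an open convex $C\supset K$, and $G_n(x)\to F(x)$ in probability for each $x\in C$ with $F$ real-valued and nonrandom, then $\sup_K|G_n-F|\to0$ in probability.

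Corollary 6.1.4 of Feng (2025) asserts this property for all compact sets. Its proof needs the paths to be locally equi-Lipschitz. In infinite dimension, that does not follow from convergence on a countable dense set.

**Proposition 5.1.1.** *If $\dim\mathcal X=\infty$, there are a compact set $K$ and random $G_n\in\mathcal X^*$ such that $G_n(x)\to0$ almost surely for each $x$, while $\inf_KG_n\leqslant-1/2$ always.*

PROOF OF PROPOSITION 5.1.1. By Theorem T.1.4 applied to $\mathcal X^*$, for each $n$ there are finitely many nonzero functionals $\ell_{nj}$ with

$$\sum_j|\ell_{nj}(x)|\leqslant4^{-n}\|x\|\sum_j\|\ell_{nj}\|\quad\text{for all }x.$$

Let $G_n=2^n\ell_{nj}/\|\ell_{nj}\|$ with probability proportional to $\|\ell_{nj}\|$. Then $\sum_n\mathbb E|G_n(x)|<\infty$. Choose unit vectors $u_{nj}$ with $\ell_{nj}(u_{nj})\leqslant-\|\ell_{nj}\|/2$. The set $K=\{0\}\cup\{2^{-n}u_{nj}\}_{n,j}$ is compact and has the required property. ∎

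### 5.2 A Characterization by Depth

**Definition 5.2.1.** The halfspace depth of $x$ under a random vector $Z$ in $\mathcal X$ is $\inf_{\ell\in\mathcal X^*}\mathbb P\{\ell(Z)\geqslant\ell(x)\}$. A set has *positive depth* if, for some $Z$, the depths of its points are bounded away from zero.

Write $h_K(\ell)=\sup_{x\in K}|\ell(x)|$.

**Theorem 5.2.1.** *Let $\mathcal X$ have a Schauder basis, and let $K$ be nonempty and compact. The following are equivalent.*

1. *$K$ has the convergence property.*
2. *If random $G_n\in\mathcal X^*$ tend to zero pointwise in probability, then $\inf_KG_n\to0$ in probability.*
3. *There are $x_i\in\mathcal X$ with $\sum_i\|x_i\|^{1/2}<\infty$ and $h_K(\ell)^{1/2}\leqslant\sum_i|\ell(x_i)|^{1/2}$ for all $\ell\in\mathcal X^*$.*
4. *$K$ has positive depth.*

*The implications $3\Rightarrow4\Rightarrow1\Rightarrow2$ need no basis. In a Hilbert space, the conditions hold if and only if $K$ lies in the image of the closed unit ball under a Hilbert–Schmidt operator.*

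PROOF OF THEOREM 5.2.1. That *1.* implies *2.* is immediate.

**part 1** *2.* implies *3.* Let $(e_i)$ be the basis, let $P_n$ be its projections, and put $M=\sup_n\|P_n\|<\infty$. For a compact set $L$, let $\pi(L)\in[0,\infty]$ be the least constant such that all finite families in $\mathcal X^*$ satisfy

$$\sum_jh_L(\ell_j)^{1/2}\leqslant\pi(L)\sup_{\|x\|\leqslant1}\sum_j|\ell_j(x)|^{1/2}.\tag{11}$$

**step 1** Put $L_n=(I-P_n)K$. We claim that $\pi(L_n)\to0$. Otherwise there is $a>0$ such that, for infinitely many $n$, some family violates (11) for $L_n$ with constant $a$. Discard its members with $h_{L_n}(\ell_j)=0$. Let $G_n=\ell_j\circ(I-P_n)/h_{L_n}(\ell_j)$ with probability proportional to $h_{L_n}(\ell_j)^{1/2}$. Then

$$\sup_K|G_n|=1,\qquad\mathbb E|G_n(x)|^{1/2}\leqslant a^{-1}\|(I-P_n)x\|^{1/2}\to0.$$

This contradicts *2.* applied to $\pm G_n$.

**step 2** Let $L\subset P_n\mathcal X$ be compact and let $\beta>0$. We find finitely many $x_i$ such that

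$$h_L(\ell)^{1/2}\leqslant\sum_i|\ell(x_i)|^{1/2}\quad\forall\ell\in\mathcal X^*,\qquad\sum_i\|x_i\|^{1/2}\leqslant M^{1/2}\pi(L)+\beta.\tag{12}$$

Both $h_L(\ell)$ and $\|\ell\circ P_n\|$ are bounded by multiples of $\sum_{i\leqslant n}|\ell(e_i)|$. In particular, $\pi(L)<\infty$.

Take a fine finite net $(\ell_j)$ of the unit sphere of the finite-dimensional space $P_n^*\mathcal X^*$. Apply (11) to the families $(a_j^2\ell_j)$, where $(a_j)$ ranges over probability vectors. For any $\beta'>0$, the minimax theorem then gives finitely many probability weights $w_i$ and points $y_i$ of the unit ball with

$$h_L(\ell)^{1/2}\leqslant\pi(L)\sum_iw_i|\ell(y_i)|^{1/2}+\beta'\|\ell\|^{1/2}$$

on the net. Both sides are Hölder continuous in $\ell$, uniformly in $(w_i,y_i)$. If the net is fine enough, the bound therefore holds with $2\beta'$ on the sphere, and by homogeneity on all of $P_n^*\mathcal X^*$.

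Apply the bound to $\ell\circ P_n$, noting that $h_L(\ell\circ P_n)=h_L(\ell)$. For $\beta'$ small enough, the vectors $(\pi(L)w_i)^2P_ny_i$, together with small multiples of $e_1,\ldots,e_n$, satisfy (12).

**step 3** Choose increasing $n_k$ with $\pi(L_{n_k})\leqslant2^{-k}$. Put $K_0=P_{n_1}K$ and $K_k=(P_{n_{k+1}}-P_{n_k})K$ for $k\geqslant1$. Subadditivity of the square root gives $\pi(K_k)\leqslant2^{1-k}$ for $k\geqslant1$, and $h_K^{1/2}\leqslant\sum_kh_{K_k}^{1/2}$. Collecting the families (12) for the sets $K_k$, with $\beta=2^{-k}$, proves *3.*

**part 2** *3.* implies *4.* Let $\theta_i$ be independent with characteristic function $\exp(-|u|^{1/2})$. Their tails are $O(u^{-1/2})$, so $\mathbb E\min\{1,a|\theta_i|\}=O(a^{1/2})$. Hence $Z=\sum_i\theta_ix_i$ converges absolutely almost surely. The variable $\ell(Z)$ has the law of $(\sum_i|\ell(x_i)|^{1/2})^2\theta_1$. Every point of $K$ therefore has depth at least $\mathbb P\{\theta_1\geqslant1\}$.

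**part 3** *4.* implies *1.* Suppose that the depth of $K$ under $Z$ is at least $2\delta$. After conditioning on a compact set of probability greater than $1-\delta$, we may assume that $Z$ has compact range and that the depth is at least $\delta$.

**step 1** We localize. Fix $r>0$ and let $K_r=\{u\in K-K:\|u\|\leqslant r\}$. We construct $Y$ with $\|Y\|\leqslant5r$ under which $K_r$ has depth at least some $\delta_r>0$.

Let $Z'$ be the difference of two independent copies of $Z$. Under $Z'$, the set $K-K$ has depth at least $\delta^2$. By compactness, $Z'=A+Q$, where $\|Q\|\leqslant r$ and $A$ takes values in a finite-dimensional subspace $E$. Let $W$ be independent of these and uniform on the ball of radius $4r$ in $E$. Put $Y=Q+W$.

Fix $u\in K_r$ and $\ell\in\mathcal X^*$, and let $a=\|\ell|_E\|$. By the Hahn–Banach theorem, $\ell=\ell'+\ell''$ with $\|\ell'\|=a$ and $\ell''=0$ on $E$. With probability at least $\delta^2$ we have $\ell''(Q)=\ell''(Z')\geqslant\ell''(u)$, and then $\ell(Q)\geqslant\ell(u)-2ra$.

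The part of the range of $W$ on which $\ell\geqslant2ra$ contains a ball of radius $r$ in $E$. So it has probability at least $4^{-\dim E}$. We may take $\delta_r=\delta^24^{-\dim E}$.

**step 2** Let $G_n$ and $F$ be as in Definition 5.1.1. The limit $F$ is convex. Also, $\arctan F$ is the pointwise limit of the continuous functions $\mathbb E\arctan G_n(\cdot)$. By Baire's theorem $F$ has a point of continuity, and by convexity it is continuous on $C$.

Given $\epsilon>0$, choose $r$ such that $x+y\in C$ and $|F(x+y)-F(x)|\leqslant\epsilon$ whenever $x\in K$ and $\|y\|\leqslant5r$. Let $x_1,\ldots,x_k\in K$ be an $r$-net of $K$, and let $\nu$ be the law of $Y$. By Fubini's theorem, dominated convergence and Markov's inequality, with probability tending to one we have, for every $j$,

$$|G_n(x_j)-F(x_j)|\leqslant\epsilon,\qquad\nu\{y:G_n(x_j+y)>F(x_j)+2\epsilon\}<\delta_r.$$

Work on this event and let $u\in K_r$. Take a subgradient $\ell$ of $G_n$ at $x_j+u$. On the halfspace $\{y:\ell(y)\geqslant\ell(u)\}$, which has $\nu$-mass at least $\delta_r$, we have $G_n(x_j+y)\geqslant G_n(x_j+u)$. Hence $G_n(x_j+u)\leqslant F(x_j)+2\epsilon$.

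The same bound holds for $-u$. Therefore

$$G_n(x_j+u)\geqslant2G_n(x_j)-G_n(x_j-u)\geqslant F(x_j)-4\epsilon.$$

Every point of $K$ has the form $x_j+u$ with $u\in K_r$, so $\sup_K|G_n-F|\leqslant5\epsilon$.

**part 4** Let $\mathcal X$ be a Hilbert space. For $Z$ as in **part 3**, the operator $\Sigma=\mathbb E\,Z\otimes Z$ has finite trace. Moreover, $\langle\Sigma\ell,\ell\rangle\geqslant\delta\langle x,\ell\rangle^2$ for all $x\in K$ and all $\ell$. Comparing support functions shows that $K$ lies in the image of the unit ball under the Hilbert–Schmidt operator $(\Sigma/\delta)^{1/2}$.

Conversely, let $T$ be Hilbert–Schmidt. Under the centered Gaussian vector with covariance $TT^*$, every $Tu$ with $\|u\|\leqslant1$ has depth at least $\mathbb P\{N(0,1)\geqslant1\}$. ∎

**Example 5.1** (Price functions). With a continuum of resources, the multiplier is a function. Suppose it ranges over a compact ellipsoid in a Hilbert space, with semi-axes $a_ie_i$. If the ellipsoid lies in the image of the unit ball under $T$, then $a_i\leqslant\|T^*e_i\|$. So it has the convergence property exactly when $\sum_ia_i^2<\infty$.

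For the unit ball of $H^s(\mathbb T^m)$ in $L^2(\mathbb T^m)$, this means $s>m/2$. For $0<s\leqslant m/2$, pointwise consistency does not even imply consistency of the optimal value.

## 6 Inference from Pointwise Lagrangians

### 6.1 Rates and Expansions for the Constrained Value

Consider finitely many treatments with integrable $g_j$ and $z_j$. Let $v$ be the supremum of $\mathbb E\sum_j\phi_jg_j$ over randomized policies $\phi$ with $\mathbb E\sum_j\phi_jz_j\leqslant c$.

**Assumption 6.1.1.** *For some $s,b>0$, there is a policy that leaves at least $s$ units of every resource unused and has welfare at least $v-b$.*

This is Slater's condition, so Lagrangian duality (Feng, 2025, Theorem 4.2.1) gives (1). Put $F(\lambda)=D(\lambda)+\langle\lambda,c\rangle$ and $\omega(\lambda)=1+s\|\lambda\|_1/b$.

For any estimates $\hat g_j$ and $\hat z_j$, define

$$\hat D(\lambda)=\frac1n\sum_{i=1}^n\max_j\{\hat g_j(X_i)-\langle\lambda,\hat z_j(X_i)\rangle\},\qquad\hat v=\inf_{\lambda\in\mathbb R^d_+}\{\hat D(\lambda)+\langle\lambda,c\rangle\}.$$

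Thus $\hat v$ is the value of the plug-in linear program. The observations may be dependent, and the estimates may use the same sample.

**Theorem 6.1.1.** *Let Assumption 6.1.1 hold.*

1. *If $\mathbb E|\hat D(\lambda)-D(\lambda)|^2\leqslant\sigma^2\omega(\lambda)^2$ for every $\lambda\in\mathbb R_+^d$, then*
$$\mathbb P\{|\hat v-v|>t\}\leqslant\big(2401(d+1)\sigma/t\big)^2,\qquad0<t\leqslant2b.$$
2. *Fix the population problem. If $\hat D(\lambda_n)-D(\lambda_n)=O_{\mathbb P}(n^{-1/2}\omega(\lambda_n))$ along every nonrandom price sequence, then $\hat v-v=O_{\mathbb P}(n^{-1/2})$.*
3. *Fix the population problem. Suppose there are random variables $\xi_n$ such that, along every nonrandom price sequence,*
$$\hat D(\lambda_n)-D(\lambda_n)=\xi_n+o_{\mathbb P}\big(n^{-1/2}+F(\lambda_n)-v\big).\tag{13}$$
*Then $\hat v-v=\xi_n+o_{\mathbb P}(n^{-1/2})$.*

PROOF OF THEOREM 6.1.1.

**step 1** Evaluating the Lagrangian at the policy in Assumption 6.1.1 gives $F(\lambda)\geqslant v-b+s\|\lambda\|_1$. For $t\leqslant2b$ it follows that $\omega\leqslant2(F-v+t)/t$. With $G=\hat D+\langle\cdot,c\rangle$, we obtain

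$$R_t\leqslant\frac{2|\hat D-D|}{t\,\omega}.$$

Theorem 4.1.2 and (4) prove *1.*

**step 2** If $R_{t_n}(\lambda_n)=o_{\mathbb P}(1)$ along every nonrandom sequence, then $\sup_\lambda\mathbb P\{R_{t_n}(\lambda)>1/2\}\to0$. By Theorem 4.1.1 and (4), this implies $\mathbb P\{|G_*-v|>t_n\}\to0$.

For *2.*, apply this to every $t_n\to0$ with $\sqrt n\,t_n\to\infty$. For *3.*, replace $G$ by $G-\xi_n$ and take $t_n=\tau n^{-1/2}$ with arbitrary $\tau>0$. ∎

If the multiplier $\lambda^*$ is unique, then $F-v$ is at least a positive multiple of $\omega$ outside any neighborhood of $\lambda^*$. Condition (13) then follows from two fixed-price statements:

- $\hat D(\lambda_n)-D(\lambda_n)=o_{\mathbb P}(\omega(\lambda_n))$ along all nonrandom sequences;
- $\hat D(\lambda_n)-D(\lambda_n)=\xi_n+o_{\mathbb P}(n^{-1/2})$ along nonrandom $\lambda_n\to\lambda^*$.

When $\xi_n$ is an average of influence functions, the constrained value has the same influence function as the unconstrained welfare at $\lambda^*$.

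The passage from fixed prices to the constrained value thus requires no Donsker condition, Hessian, uniform margin assumption or rate for $\hat\lambda$. The fixed-price hypotheses must still be verified for the first stage in use, and regularization bias can violate them. The theorem concerns the convex plug-in Lagrangian and does not cover its nonconvex doubly robust counterpart.

## T Technical addendum

### T.1 Classical results used in the proofs

**Theorem T.1.1** (Auerbach). *Every finite-dimensional normed space has a basis of unit vectors $e_i$ such that $\max_i|a_i|\leqslant\|\sum_ia_ie_i\|$ for all scalars $a_i$.*

**Theorem T.1.2** (Hersch–Protter). *If $O\subset\mathbb R^N$ is a bounded open convex set with inradius $r$, then*

$$\Lambda(O):=\inf_{0\neq\psi\in H_0^1(O)}\frac{\|\nabla\psi\|_2^2}{\|\psi\|_2^2}\geqslant\frac{\pi^2}{4r^2}.$$

**Theorem T.1.3** (Ground states). *Let $V$ be bounded and measurable on $\mathbb R^N$, with $V=1$ outside a bounded set. Suppose that*

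$$E:=\inf\Big\{\int\big(\|\nabla\psi\|^2+V\psi^2\big):\psi\in H^1,\ \|\psi\|_2=1\Big\}<1.$$

*Then the infimum is attained by a nonnegative $\psi\in H^2$ with $-\Delta\psi+V\psi=E\psi$.*

**Theorem T.1.4** (Dvoretzky–Rogers). *In an infinite-dimensional Banach space, for every $M>0$ there are finitely many vectors $y_j$ with $\sum_j\|y_j\|>M\max_\pm\|\sum_j\pm y_j\|$.*

Theorems T.1.1 and T.1.4 are in Diestel et al. (1995). Theorem T.1.2 is in Protter (1981) and Kajikiya (2015). Theorem T.1.3 follows from Weyl's theorem and the min-max principle (Reed and Simon, 1978, chapter XIII), since the essential spectrum is $[1,\infty)$ and $|\psi|$ has the same energy as $\psi$.
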